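# How the ball sensitivity index depends on the Riemannian metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball sensitivity index of Fraiman, Gamboa and Moreno ranks the inputs of a code with values in a manifold, once a Riemannian metric has been chosen. We fix the code and let the metric vary. In dimension one the index does not move. In dimension at least three we find its exact range, up to boundary points: it is the closed convex hull of the Sobol indices of events, and a single conformal class already fills it. On a surface the topology intervenes. For every metric on a surface of genus $\gamma$, the index is at most $1-c\,e^{-I}/\sqrt{1+\gamma}$, where $I$ is the mutual information between input and output. This order is optimal in $I$ and $\gamma$ jointly. We also characterize the rankings of inputs that hold for every metric.

## 1 Introduction

Global sensitivity analysis scores the influence of each random input of a system on its output. For a scalar output, the Sobol index [2] does so through the variance, and the Cramér–von Mises index [3] through the probabilities of half-lines. For an output on a Riemannian manifold, Fraiman, Gamboa and Moreno [1] use the geodesic ball whose diameter joins two independent copies of the output. A central limit theorem and an extension to metric spaces were obtained in [4], more general test functions were considered in [5], and rank-based estimators in [6].

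In these works the geometry is given. A code, however, returns points and not distances, and a space such as the positive definite matrices carries several metrics in common use. It is therefore natural to ask how much of the index belongs to the model and how much to the metric.

Related effects are known. Transforming a scalar output can change the ranking of the inputs, and invariant measures are studied in [7]. For vector Sobol indices, invariance under isometries singles out one weight matrix [8]. Numerical experiments in [9] show that the indices of [5] vary with the chosen test sets. For the ball index the test sets cannot be chosen freely, since one metric and the law of the output produce all of them. To our knowledge, neither the set of attainable values nor a topological restriction on it has been studied.

We show that the answer is different in dimension one, in dimension two and in higher dimensions. The proofs borrow several ideas. Imitating a graph by a Riemannian metric is classical [11, 12] (see also [18]), and Colin de Verdière [11] used it to prescribe Laplace eigenvalues in dimension at least three. The bound on surfaces combines the absence of crossings in the Gabriel graph, well known in the plane [13], with the sampling method of Clarkson and Shor [14]. We also remove a randomization, in the spirit of [15].

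Section 2 fixes the notation and states two geometric properties. Section 3 contains the main results and Section 4 applies them to examples. Section 5 concludes. The proofs are in the Appendix.

## 2 Basic concepts

Let $\mathcal M$ be a connected orientable smooth manifold of dimension $n$, without boundary. A *metric* is a smooth complete Riemannian metric, and $[g_0]$ is the set of metrics conformal to $g_0$. The *genus* of a surface is the supremum of the genera of its compact subsurfaces. When it is finite, a finite graph embeds in the surface if and only if it embeds in the closed orientable surface of the same genus.

Let $X_1,\dots,X_d$ be independent real inputs and let $Z=f(X_1,\dots,X_d)\in\mathcal M$, with $f$ measurable. As in [1], **we assume throughout that the law $\mu$ of $Z$ has a density.** For $\nu\subset\{1,\dots,d\}$, the Pick-Freeze copy $Z^\nu$ is obtained by keeping $X_\nu$ and resampling the other inputs. For $h\in L^2(\mu)$ put
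$$V^\nu(h)=\operatorname{Var}\mathbb E[h(Z)\mid X_\nu]=\operatorname{Cov}\big(h(Z),h(Z^\nu)\big),\qquad V(h)=\operatorname{Var}h(Z).$$
We identify a Borel set with its indicator. Writing a difference of variances as the covariance of a difference and a sum gives
$$|V^\nu(A)-V^\nu(A')|\le 2\mu(A\triangle A'),\tag{2.1}$$
and the same bound holds for $V$.

### 2.1 The index

Fix a metric $g$. Cut loci and distance spheres have volume zero, so almost every pair $p,q$ is joined by a unique minimizing geodesic. Let $B_{pq}$ be the closed ball of radius $d_g(p,q)/2$ about its midpoint. With $Z_1,Z_2$ independent copies of $Z$, the index of [1] is
$$B^\nu(g)=\frac{S^\nu(g)}{D(g)},\qquad S^\nu(g)=\mathbb E\,V^\nu(B_{Z_1Z_2}),\qquad D(g)=\mathbb E\,V(B_{Z_1Z_2}).$$
Here $0<D(g)\le 1/4$. Positivity holds because a Lebesgue density point of $\operatorname{supp}\mu$ is interior to arbitrarily small balls $B_{pq}$ with $p,q\in\operatorname{supp}\mu$. We write $\mathbf B(g)$ for the vector of all $B^\nu(g)$.

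### 2.2 Geodesic balls and graphs

**Property 1.** *The following hold for every metric.*

*(i) If $P$ has an absolutely continuous law $\eta$ and $q\in\mathcal M$, then $\mathbb P\big(1-\eta(B_{Pq})\le s\big)\le s$ for all $s\ge0$.*

*(ii) Let $\Pi$ be a finite set, any two points of which are joined by a unique minimizing geodesic. Call a pair $\{p,q\}\subset\Pi$ empty if $B_{pq}\cap\Pi=\{p,q\}$. The geodesics of two distinct empty pairs can meet only at a common endpoint.*

The second property lets us design balls on a graph. Let $G$ be a finite connected graph without loops, whose edges are copies of $[0,1]$. A vector $\ell$ of positive edge lengths defines a path distance $d_\ell$ on $G$. A *midpoint* of $u,v$ is a point of $G$ at distance $d_\ell(u,v)/2$ from both.

**Property 2.** *Let $n\ge2$, let $g_0$ be a metric and suppose that $G$ embeds in $\mathcal M$. Let $(A_v)_{v\in W}$ be a Borel partition of $\mathcal M$ indexed by a set $W$ of vertices. Let $\mathcal L$ be a compact set of length vectors such that, for $u,v\in W$, the set of midpoints of $u,v$ does not depend on $\ell\in\mathcal L$.*

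*For every $\varepsilon>0$ there are a Borel set $N$ with $\mu(N)\le\varepsilon$ and metrics $g_\ell\in[g_0]$, with $\ell\mapsto\mathbf B(g_\ell)$ continuous on $\mathcal L$, satisfying the following. If $c$ is the midpoint of a minimizing $g_\ell$-geodesic from $p\in A_u\setminus N$ to $q\in A_v\setminus N$, then for some midpoint $x$ of $u,v$,*
$$|d_{g_\ell}(c,z)-d_\ell(x,w)|\le\varepsilon\qquad\text{for all }w\in W,\ z\in A_w\setminus N.$$

The choice $z=p$ compares the radii. Thus $B_{pq}$ contains $A_w\setminus N$ when $d_\ell(x,w)<d_\ell(u,v)/2-2\varepsilon$, and misses it when $d_\ell(x,w)>d_\ell(u,v)/2+2\varepsilon$.

## 3 The range of the index

### 3.1 A rigid case: curves

If $n=1$, the ball $B_{pq}$ is an arc with endpoints $p$ and $q$. On the circle the metric decides which of the two arcs is used, but complementary sets have the same $V^\nu$ and $V$. Hence $\mathbf B(g)$ does not depend on $g$.

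Explicitly, $D=1/6$ as in [1], and
$$B^\nu=1-6\,\mathbb E[T(1-T)],$$
where $T$ is the $\mu$-measure of an arc between $Z$ and $Z^\nu$. On the circle this is the coefficient of [16].

### 3.2 Manifolds of dimension at least three

For a Borel set $A$ with $0<\mu(A)<1$, let $\mathbf s(A)=(V^\nu(A)/V(A))_\nu$. These are the Sobol indices of the event $\{Z\in A\}$, used in target sensitivity analysis [10]. Let $\mathcal K$ be the closed convex hull of all the vectors $\mathbf s(A)$, and let $\operatorname{ri}\mathcal K$ be its relative interior. No geometry enters the definition of $\mathcal K$.

**Theorem 1 (Exact range).** *In every dimension, $\mathbf B(g)\in\mathcal K$ for every metric $g$. If $n\ge3$, then for every metric $g_0$,*
$$\operatorname{ri}\mathcal K\ \subset\ \{\mathbf B(g):g\in[g_0]\}\ \subset\ \mathcal K .$$

### 3.3 Surfaces

Let $I(X_\nu;Z)$ be the mutual information, with natural logarithms. It is at most $\log k$ when $X_\nu$ takes $k$ values.

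**Theorem 2 (Topological bound).** *Let $\mathcal M$ be a surface of finite genus $\gamma$.*

*(i) For every model and every metric $g$,*
$$B^\nu(g)\le 1-\frac{e^{-I(X_\nu;Z)}}{e^3\,(9+2\sqrt\gamma)} .$$

*(ii) There is an absolute constant $C$ with the following property. If $X_\nu$ is uniform on $k\ge2$ values and is a function of $Z$, so that $I(X_\nu;Z)=\log k$, then every conformal class contains a metric with*
$$B^\nu(g)\ge 1-\frac{C}{k\sqrt{1+\gamma}} .$$

Part (i) needs no bound on the curvature, the injectivity radius or the density. In the situation of (ii), some event has Sobol index $1$. The first inclusion of Theorem 1 therefore fails on every surface of finite genus, and Theorem 2 gives the order of the defect.

### 3.4 Ranking the inputs

Although the topology of a surface limits the size of the indices, it does not limit their ratios.

**Theorem 3 (Attainable proportions).** *Let $n\ge2$ and let $g_0$ be a metric. Let $\mathcal F$ be a family of sets $\nu$ with $\mathbb P(Z=Z^\nu)=0$. The closure of*
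$$\big\{\,t\,(B^\nu(g))_{\nu\in\mathcal F}:\ t\ge0,\ g\in[g_0]\,\big\}$$
*is the closed convex cone generated by the vectors $(V^\nu(h))_{\nu\in\mathcal F}$, $h\in L^2(\mu)$. Moreover, $\inf_{g\in[g_0]}\max_{\nu\in\mathcal F}B^\nu(g)=0$.*

The hypothesis says that the law of $Z$ given $X_\nu$ almost surely has no atoms. The theorem and the definition of $S^\nu$ give the following criterion.

**Corollary (Rankings that hold for every metric).** *For $\nu,\nu'\in\mathcal F$ the following are equivalent.*

1. *$B^\nu(g)\ge B^{\nu'}(g)$ for all metrics.*
2. *$B^\nu(g)\ge B^{\nu'}(g)$ for all $g\in[g_0]$.*
3. *$V^\nu(h)\ge V^{\nu'}(h)$ for all $h\in L^2(\mu)$.*

## 4 Examples

### 4.1 Example 1: A switch with $k$ positions

Let $X_1$ be uniform on $\{1,\dots,k\}$ with $k\ge2$, and let $X_2,\dots,X_{n+1}$ be uniform on $[0,1]$. For a parametrization $\phi$ of an open subset of $\mathcal M$ by $\mathbb R^n$, put
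$$Z=\phi(X_1+X_2,X_3,\dots,X_{n+1}).$$
The output reveals the position of the switch. The results of Section 3 give:

| Output space | Index of $X_1$ as the metric varies |
|---|---|
| $n=1$ | always $(1-1/k)^2$ |
| $n=2$, genus $\gamma$ | infimum $0$, supremum $1-\Theta\big(1/(k\sqrt{1+\gamma})\big)$ |
| $n\ge3$ | every value in $(0,1)$ |

### 4.2 Example 2: A linear Gaussian output

Let $Z=\sum_i a_iX_i\in\mathbb R^n$ with $n\ge2$. The inputs are standard normal, and the vectors $a_i$ span $\mathbb R^n$ and are pairwise linearly independent. The following statements are proved in the Appendix.

(a) The first-order indices can be made arbitrarily close to any prescribed proportions by a conformally flat metric. In particular all $d!$ strict rankings occur, whatever the lengths of the $a_i$.

(b) Let $n\ge3$ and let $\nu$ be a nonempty proper subset. Let $r$ be the largest eigenvalue of $(\sum_i a_ia_i^\top)^{-1}\sum_{i\in\nu}a_ia_i^\top$. Then
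$$\sup_g B^\nu(g)=\frac2\pi\arcsin r,$$
and every smaller positive value is attained.

### 4.3 Example 3: The isotropic stiffness matrix

The stiffness matrix studied in [1] is a function of a volumetric modulus $X_1$ and a shear modulus $X_2$. Its eigenvalues are $3X_1$, $2X_2$ and $X_2$, with multiplicities $1$, $2$ and $3$, on fixed eigenspaces. These matrices form a surface, on which the metric of [1] is $(d\log X_1)^2+5\,(d\log X_2)^2$.

Suppose that both moduli have densities. Bounded functions of a single modulus are functions of $Z$, and they generate the whole quadrant in Theorem 3. Hence, whatever the two variances, a conformal change of metric on this surface makes either input dominate the other by as large a factor as desired.

## 5 Conclusions and future work

1. In dimension at least three, the indices of all groups of inputs can be prescribed simultaneously, anywhere in $\operatorname{ri}\mathcal K$.
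2. On a surface, an index close to one requires a large mutual information or a large genus.
3. In dimension at least two, for nonatomic conditional laws, a ranking holds for all metrics exactly when the Sobol indices of all scalar features of the output agree with it.
4. We have not found the exact range on a given surface, nor the best constants in Theorem 2. Our constructions do not control the curvature, and the range under curvature bounds also remains open.

## Appendix

### (A) Proof of Property 1

(i) The ball $B_{Pq}$ lies in the closed ball of centre $q$ and radius $d_g(P,q)$. The $\eta$-measure of the latter is uniform on $[0,1]$, because $d_g(P,q)$ has a continuous law.

(ii) Let $x$ lie on both geodesics, and let $o$ be an endpoint nearest to $x$ among all their endpoints. Say that $o$ belongs to the second pair, and call the first pair $\{p,q\}$. The closed ball of centre $x$ and radius $\min(d_g(x,p),d_g(x,q))$ lies in $B_{pq}$. Hence $o\in B_{pq}$, and by emptiness $o$ is a common endpoint.

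Suppose that $x\ne o$. Then $x$ is interior to both geodesics. A minimizing geodesic is the only one from its origin to any of its interior points, so the two agree from $o$ to $x$, and one contains the other. The second endpoint of the shorter then lies in the ball of the longer, contradicting emptiness. ∎

### (B) Proof of Property 2

**Step 1 [Placing the graph].** By inner regularity and Vitali's covering theorem, there are finitely many disjoint small closed geodesic balls, labelled by elements of $W$, with the following property. Outside a set $N$ of measure at most $\varepsilon$, each point of $A_v$ lies in a ball labelled $v$.

Embed $G$ with its vertices thickened to disjoint smooth closed balls $C_v$. Its edges are disjoint smooth arcs $\alpha_e$, meeting the balls only at their ends. A diffeomorphism can shrink the labelled balls towards their centres. Since $n\ge2$, another can send these centres to any prescribed distinct points. So some diffeomorphism sends each ball labelled $v$ into $C_v$, for all $v$. Pulling back the embedding, we may assume that $A_v\setminus N\subset C_v$. Put $\Gamma=\bigcup C_v\cup\bigcup\alpha_e$.

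**Step 2 [A projection onto $G$].** Around an interior subarc of each $\alpha_e$ take a thin closed tube, with Fermi coordinates $(s,y)$ for $g_0$. Choose the tubes disjoint and meeting $\Gamma$ only along their axes. Let $\chi_e(s)$ be smooth and nondecreasing, equal to $0$ near one end of the tube and to $1$ near the other. Put
$$a_e=\chi_e'(s)\,|ds|_{g_0}\,\psi(y),\qquad a=\sum_e\ell_ea_e,$$
where $\psi\ge0$ is a cutoff equal to $1$ near $0$. Line integrals are taken in $g_0$-arclength, so $\int_{\alpha_e}a_e=1$.

On a small neighbourhood $U$ of $\Gamma$ define a continuous map $\pi:U\to G$ as follows. In the tube of $e$, it is the point of $e$ with parameter $\chi_e(s)$. Elsewhere it is locally constant, with value $v$ on $C_v$. Every path $\beta$ in $U$ from $z$ to $z'$ satisfies
$$\int_\beta a\ge d_\ell(\pi z,\pi z').\tag{B.1}$$
For $z,z'\in\Gamma$, lifting a shortest path of $G$ gives a path in $\Gamma$ that achieves equality and has bounded $g_0$-length.

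**Step 3 [The metrics].** Let $r=d_{g_0}(\cdot,\Gamma)$. For large $t$ choose a smooth function $b$ with $tr+1/t\le b\le tr+2/t$, and set
$$g_\ell=(a+b)^2g_0.$$
This metric is complete, since $g_\ell\ge t^{-2}g_0$. All the estimates below are uniform in $\ell\in\mathcal L$ and in the points.

Let $\beta$ be a minimizing $g_\ell$-geodesic between $z,z'\in\Gamma$, and let $\rho=\max_\beta r$. By Step 2,
$$\int_\beta(a+b)\le d_\ell(\pi z,\pi z')+O(1/t).$$
Also $\int_\beta b\ge t\rho^2/2$, because $r$ is $1$-Lipschitz. So $\beta\subset U$ for large $t$. Then (B.1) gives $\int_\beta b=O(1/t)$, and therefore
$$d_{g_\ell}(z,z')=d_\ell(\pi z,\pi z')+O(1/t),\qquad \rho=O(1/t).$$

Let $c$ be as in the statement and let $c'\in\Gamma$ be $g_0$-nearest to it. The $g_0$-segment from $c$ to $c'$ has length $O(1/t)$, and $a+b=O(1)$ on it. Hence
$$d_{g_\ell}(c,z)=d_\ell(\pi c',w)+O(1/t)\qquad(z\in C_w).$$
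In particular, $\pi c'$ is within $d_\ell(u,v)/2+O(1/t)$ of both $u$ and $v$. By compactness of $G\times\mathcal L$, its distance to the set of midpoints tends to zero uniformly. Fixing $t$ large proves the estimate.

**Step 4 [Continuity].** If $\ell_j\to\ell$, the ratio $g_{\ell_j}/g_\ell$ tends to $1$ uniformly. For a pair with a unique $g_\ell$-midpoint, the centres and radii of the balls converge. Spheres are null, so the balls converge in $\mu$-measure. Now apply (2.1) and dominated convergence. ∎

### (C) Proof of Theorem 1

The vector $\mathbf B(g)$ is the average of $\mathbf s(B_{pq})$ under the probability measure $V(B_{pq})\,\mu(dp)\mu(dq)/D(g)$. So it belongs to $\mathcal K$. From now on $n\ge3$, so that every finite graph embeds in $\mathcal M$.

**Step 1 [A graph with prescribed balls].** Fix Borel sets $E_1,\dots,E_L$ with $0<\mu(E_l)<1$, and let $\sigma=1/j$ with $j$ a large integer. Choose a set $F$ of measure $\sigma$ and cut it into $j^2$ *special* cells of measure $\sigma^3$. Cut its complement into finitely many *ordinary* cells of measure at most $\sigma^3$, each contained in or disjoint from each $E_l$. These cells are the $A_v$, $v\in W$.

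Number the pairs of distinct special cells by $e=1,\dots,R$, where $R=\binom{j^2}{2}$, and put $J_e=[(e-1)/R,e/R]$. Given a probability vector $\lambda$, cut $[0,1]$ into consecutive intervals $\Lambda_l$ of lengths $\lambda_l$. Build $G$ as follows.

- Join any two distinct elements of $W$ that are not both special by an edge of length $6$.
- For each special pair $e$, add a vertex $x_e$ and join it to the two members of $e$ by edges of length $5$.
- Join $x_e$ to each ordinary $w$ by an edge of length
$$6-2R\sum_{l:\,A_w\subset E_l}|J_e\cap\Lambda_l|\ \in[4,6].$$

The lengths are continuous in $\lambda$. Each edge is the unique shortest path between its ends, since two edges have total length at least $8$. So for distinct $u,v$ that are not both special, the ball has radius $3$, and all other vertices are at distance at least $7$ from its centre.

For a special pair $e$, the path through $x_e$ has length $10$ and all others have length at least $12$. Its ball has centre $x_e$ and radius $5$. If $J_e\subset\Lambda_l$, an ordinary $w$ is at distance $4$ from $x_e$ when $A_w\subset E_l$, and at distance $6$ otherwise.

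**Step 2 [Computing the index].** The midpoints do not depend on $\lambda$. Property 2 with $\varepsilon=\sigma^3$ therefore gives metrics $g_\lambda$. Let $p\in A_u\setminus N$ and $q\in A_v\setminus N$.

- If $\{u,v\}$ is a special pair $e$ with $J_e\subset\Lambda_l$, then $B_{pq}\triangle E_l\subset F\cup N$.
- If $\{u,v\}$ is not a special pair, then $B_{pq}\subset A_u\cup A_v\cup N$, which has measure at most $3\sigma^3$.

The pair $(Z_1,Z_2)$ falls in a given special pair with probability $2\sigma^6$, and $R\lambda_l+O(1)$ of the intervals $J_e$ lie in $\Lambda_l$. By (2.1),
$$S^\nu(g_\lambda)=\sigma^2\sum_l\lambda_lV^\nu(E_l)+O(\sigma^3),$$
uniformly in $\lambda$, and likewise for $D$. Thus
$$\mathbf B(g_\lambda)=\frac{\sum_l\lambda_lV(E_l)\,\mathbf s(E_l)}{\sum_l\lambda_lV(E_l)}+O(\sigma).\tag{C.1}$$

**Step 3 [Exact attainment].** Let $y\in\operatorname{ri}\mathcal K$. If $\mathcal K$ is a point there is nothing to prove. Otherwise, in the affine hull of $\mathcal K$, take a closed ball $\Omega$ about $y$ inside a simplex whose vertices are finite convex combinations of vectors $\mathbf s(A)$. This gives sets $E_l$ and a continuous probability vector $\beta(y')$ with $y'=\sum_l\beta_l(y')\mathbf s(E_l)$ on $\Omega$.

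Take $\lambda_l(y')$ proportional to $\beta_l(y')/V(E_l)$ and put $\Psi(y')=\mathbf B(g_{\lambda(y')})\in\mathcal K$. For small $\sigma$, (C.1) shows that the continuous map $y'\mapsto y+y'-\Psi(y')$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(y')=y$. ∎

### (D) Proof of Theorem 2(i)

We may assume that $I=I(X_\nu;Z)<\infty$. The conditional laws of $Z$ are then $\mu_x=r(x,\cdot)\mu$ for a density $r$, and $I=\mathbb E\log r(X_\nu,Z)$. Let $(\xi,P)$ and $(\xi',Q)$ be independent copies of $(X_\nu,Z)$. Put
$$a=\mu_\xi(B_{PQ}),\qquad a'=\mu_{\xi'}(B_{PQ}),\qquad\Phi=a(1-a)+a'(1-a'),$$
$$Y=1/r(\xi,P),\qquad Y'=1/r(\xi',Q),\qquad U=\min(Y,Y').$$

**Step 1 [Change of measure].** By the law of total variance, $D-S^\nu$ is the mean of $\mu_x(B_{pq})(1-\mu_x(B_{pq}))$ when $x,p,q$ are drawn independently from the marginal laws. Restricting to $r(x,p)>0$ gives $D-S^\nu\ge\mathbb E[Ya(1-a)]$. By symmetry,
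$$D-S^\nu\ge\tfrac12\,\mathbb E[U\Phi].\tag{D.1}$$

**Step 2 [$\Phi$ is rarely small].** Given $\xi$ and $\xi'$, draw independently $m\ge2$ points from $\mu_\xi$ and $m$ points from $\mu_{\xi'}$. Consider the empty pairs with one point in each sample. By Property 1(ii), they form a simple bipartite graph on $2m$ vertices embedded in $\mathcal M$. By Euler's formula it has at most $4m-4+4\gamma$ edges. Taking expectations,
$$m^2\,\mathbb E\big[\big((1-a)(1-a')\big)^{m-1}\big]\le4(m+\gamma).$$
For $0<s\le1/2$ choose $m=\lceil1/s\rceil$. On $\{a+a'\le s\}$ the integrand is at least $(1-s)^{1/s}\ge1/4$. Hence
$$\mathbb P(a+a'\le s)\le16(s+\gamma s^2).$$

If $\Phi\le t\le1/4$, then one of $a+a'$, $1-a$ and $1-a'$ is at most $2t$. By Property 1(i), applied conditionally, each of the last two events has probability at most $2t$. So $\mathbb P(\Phi\le t)\le36t+64\gamma t^2$. As probabilities are at most one, it follows that
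$$\mathbb P(\Phi\le t)\le\kappa t\quad\text{for all }t>0,\qquad\kappa=36+8\sqrt\gamma.$$
Consequently $\mathbb E\,\Phi^{-1/2}\le\int_0^1(u/\kappa)^{-1/2}du=2\sqrt\kappa$.

**Step 3 [The information].** Let $\theta$ be the quantile function of $Y$, so that $\int_0^1\log\theta=-I$. Since $Y$ and $Y'$ are independent with the same law, Jensen's inequality gives
$$\mathbb E\,U^{1/3}=\int_0^12(1-u)\,\theta(u)^{1/3}du\ge\frac2e\,e^{-I/3}.$$
By Hölder's inequality,
$$\mathbb E[U\Phi]\ge\frac{(\mathbb E\,U^{1/3})^3}{(\mathbb E\,\Phi^{-1/2})^2}\ge\frac{2e^{-3-I}}{\kappa}.$$
With (D.1) and $D\le1/4$, we obtain $1-B^\nu\ge4e^{-3-I}/\kappa$. ∎

### (E) Proof of Theorem 2(ii)

The values of $X_\nu$ define a Borel partition $E_1,\dots,E_k$ of $\mathcal M$ into classes of measure $1/k$. On unions of classes, $V=V^\nu$. We construct a metric whose balls are close to such unions.

**Step 1 [The graph].** Define *columns* $0,\dots,k$. Column $i$ is $E_i$ for $0<i<k$, while columns $0$ and $k$ are two halves of $E_k$ of equal measure. Let $m$ be the largest power of two with $8m^2\le\gamma$, or $m=1$ if $\gamma<8$. In both cases $32m^2\ge1+\gamma$. Cut column $i$ into $m$ cells $A_{(i,y)}$ of equal measure, with $y\in\mathcal Y=\{1/m,2/m,\dots,1\}$.

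Call $\{0,\dots,k\}$ the *block* of depth $0$. Split each block of depth $h$ with at least two elements into two intervals whose sizes differ by at most one. These are the blocks of depth $h+1$. There are at most $2^h$ blocks of depth $h$. Each has at most $\lceil(k+1)2^{-h}\rceil$ elements, and they exist only if $(k+1)2^{-h}>1/2$. So the columns of such a block have total measure at most $3\cdot2^{-h}$.

If a block $J$ of depth $h$ is split between $i$ and $i+1$, put $(i_J,i_J')=(i,i+1)$. Give the columns abscissae $\tau_i$, with
$$\tau_{i+1}-\tau_i=L_h:=10^{k+1-h}\ge100$$
at this split. Each half of $J$ then has width at most $\sum_{j\ge1}2^{j-1}L_{h+j}=L_h/8$. For a singleton block $J=\{i\}$ put $i_J=i'_J=i$. Finally let
$$c_h=2^{2h/3}/m,\qquad\Delta_h=2^{\lfloor2h/3\rfloor}/m,\qquad\mathcal Y_h=\mathcal Y\cap\Delta_h\mathbb Z.$$
The sets $\mathcal Y_h$ decrease with $h$.

Start from the planar rectangular grid on the points $(\tau_i,y)$, with Euclidean edge lengths, and denote its vertices by $(i,y)$. For each block $J$ of depth $h$ and distinct $\eta,\eta'\in\mathcal Y_h$, add a *bridge* from $(i_J,\eta)$ to $(i'_J,\eta')$, of length $\tau_{i'_J}-\tau_{i_J}+c_h$. We call $c_h$ its *cost*. Bridges occur only when $\Delta_h\le1/2$, so all costs are less than $1$.

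There is no bridge if $m=1$. Otherwise the number of bridges is at most
$$\sum_{h\ge0}2^h\Delta_h^{-2}=8m^2\le\gamma.$$
Using one handle per bridge, the graph embeds in $\mathcal M$.

**Step 2 [Whole columns].** Write $d$ for the graph distance and extend $\tau$ affinely to the edges. For any point $x$ and vertex $w$,
$$|\tau(x)-\tau(w)|\le d(x,w)\le|\tau(x)-\tau(w)|+2.$$
Let $x$ be a midpoint of $u=(i,y)$ and $v=(j,y')$, where $i\le j$, and let $R=d(u,v)/2$. Since $0\le 2R-(\tau_j-\tau_i)\le1$, we have $|\tau(x)-(\tau_i+\tau_j)/2|\le1/2$. All gaps are at least $100$. Hence $d(x,w)<R$ for $w$ in a column strictly between $i$ and $j$, and $d(x,w)>R$ for $w$ in a column outside $[i,j]$.

**Step 3 [The two end columns].** Let $J$ be the smallest block containing $i$ and $j$, and let $h$ be its depth. Suppose that $|y-y'|\ge3c_h$. We claim that a vertex $w$ of column $i$ or $j$ with $d(x,w)\le R$ is either $(i,y'')$ with $|y''-y|\le2c_h$, or $(j,y'')$ with $|y''-y'|\le2c_h$.

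Define the *excess* of a path as its length minus the distance between the abscissae of its ends. A shortest path between vertices has excess at most $1$, so it is monotone in $\tau$. Its excess is thus the length of its vertical grid edges plus the costs of its bridges. If its ends lie in $J$, these bridges belong to $J$ or to smaller blocks. They therefore end in rows of $\mathcal Y_h$ and cost at least $c_h$, with equality only for $J$.

Let $a$ and $a'$ be the distances from $y$ and $y'$ to $\mathcal Y_h$. Both are less than $\Delta_h\le c_h$. A bridge of $J$ provides a path from $u$ to $v$ of excess $a+a'+c_h<3c_h$. A path without bridges has excess at least $3c_h$. A monotone path with bridges has excess at least $a+a'$ plus their costs. So every shortest path from $u$ to $v$ uses exactly one bridge. It belongs to $J$, and its ends $(i_J,\eta)$ and $(i'_J,\eta')$ satisfy $|y-\eta|=a$ and $|y'-\eta'|=a'$.

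Take such a path through $x$. Its pieces before and after the bridge have lengths
$$\lambda=\tau_{i_J}-\tau_i+a,\qquad\lambda'=\tau_j-\tau_{i'_J}+a'.$$
These are less than $L_h/8+1$ if $i<j$, and less than $c_h$ if $i=j$. Both are shorter than the bridge, so $x$ is interior to it.

Hence $d(x,w)\le R$ forces $w$ to be within $\lambda$ of $(i_J,\eta)$, or within $\lambda'$ of $(i'_J,\eta')$. Consider the first case. If $i<j$, then $\lambda<L_h$ rules out column $j$, so in any event $w=(i,y'')$. A shortest path from $(i_J,\eta)$ to $w$ has excess at most $a<c_h$, and so uses no bridge. Thus $|y''-\eta|\le a$ and $|y''-y|\le2c_h$. The second case is symmetric, and the claim follows.

**Step 4 [The estimate].** Apply Property 2 with this single length vector. There are finitely many midpoints, so for small $\varepsilon$ all strict inequalities between $d(x,w)$ and $R$ transfer to the cells, outside $N$.

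Let $B'_{pq}$ be the union of the columns strictly between those of $p$ and $q$. It is a union of classes. Given the columns of $Z_1$ and $Z_2$, their rows are independent and uniform. As $c_h\ge1/m$, the cells allowed by Step 3 have total measure at most $10c_h/k$. The hypothesis of Step 3 fails with probability at most $7c_h$, and the two end columns have measure at most $2/k$. The depth equals $h$ with probability at most $3\cdot2^{-h}$. So for small $\varepsilon$,
$$\mathbb E\,\mu(B_{Z_1Z_2}\triangle B'_{Z_1Z_2})\le\sum_{h\ge0}3\cdot2^{-h}\,\frac{24c_h}{k}+3\varepsilon\le\frac{350}{km}.$$
By (2.1), $D-S^\nu\le1400/(km)$.

It remains to bound $D$ from below. Put $H=\mu(B_{Z_1Z_2})$. Three independent outputs fall in distinct columns with probability $3/16$ if $k=2$, and with probability at least $2/9$ if $k\ge3$. Hence $\mathbb EH\ge1/16-3\varepsilon\ge1/17$. By Property 1(i),
$$D=\mathbb E[H(1-H)]\ge s(\mathbb EH-s)\qquad(s>0).$$
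Taking $s=1/34$ gives $D\ge34^{-2}$. Therefore $1-B^\nu\le C/(k\sqrt{1+\gamma})$ with $C$ absolute. ∎

### (F) Proof of Theorem 3

Each index vector belongs to the cone, by its definition. For the converse, it is enough to approximate $\big(12\sum_{l\le L}V^\nu(h_l)\big)_{\nu\in\mathcal F}$ by index vectors, for bounded centred functions $h_1,\dots,h_L$. After multiplying all the $h_l$ by one small constant, we may assume that
$$F_t(z)=t+\sum_l\sqrt2\,\sin(2\pi lt)\,h_l(z)$$
is nondecreasing in $t\in[0,1]$ for each $z$. We have $F_0=0$, $F_1=1$ and $\int F_t\,d\mu=t$. By orthogonality,
$$\int_0^1\!\!\int_0^1V^\nu(F_t-F_s)\,ds\,dt=2\sum_lV^\nu(h_l).\tag{F.1}$$

**Step 1 [From functions to sets].** Fix $k\ge3$. Take an increasing sequence of finite Borel partitions that generates the Borel $\sigma$-field. In each partition, give the cells independent random labels in $\{1,\dots,k\}$. Label $i$ has probability equal to the average of $F_{i/k}-F_{(i-1)/k}$ over the cell, and null cells are labelled arbitrarily. Let $A_i$ be the union of the cells labelled $i$, and let $A_{ij}=A_{i+1}\cup\dots\cup A_j$.

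Let $\bar F$ be the cellwise average of $F_{j/k}-F_{i/k}$. The values of $\mathbf 1_{A_{ij}}-\bar F$ on different cells $C$ are independent and centred. Averaging over the labels,
$$\mathbb E\,V^\nu(\mathbf 1_{A_{ij}}-\bar F)\le\sum_C\mathbb E\big[\mathbb P(Z\in C\mid X_\nu)^2\big]=\mathbb P(Z,Z^\nu\text{ lie in the same cell}).$$
Along the sequence of partitions, the right side tends to $\mathbb P(Z=Z^\nu)=0$. Similarly, $\mathbb E(\mu(A_i)-1/k)^2\le\sum_C\mu(C)^2\to0$.

Moreover, $\bar F\to F_{j/k}-F_{i/k}$ in $L^2(\mu)$, and $\sqrt{V^\nu}$ is a seminorm dominated by the $L^2$ norm. So there is a partition $(A_i)$ such that, for all $i\le j$ and $\nu\in\mathcal F$,
$$|\mu(A_i)-1/k|\le k^{-2},\qquad|V^\nu(A_{ij})-V^\nu(F_{j/k}-F_{i/k})|\le1/k.$$

**Step 2 [A path].** Apply Property 2, with $\varepsilon=1/k$, to the path on $1,\dots,k$ with unit edges. For $p\in A_i\setminus N$ and $q\in A_j\setminus N$ with $i\le j$, we get $B_{pq}\triangle A_{ij}\subset A_i\cup A_j\cup N$. By (2.1), $S^\nu$ differs by $O(1/k)$ from a Riemann sum for (F.1). In the same way,
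$$D\to\int_0^1\!\!\int_0^1|t-s|(1-|t-s|)\,ds\,dt=\frac16.$$
Thus $B^\nu\to12\sum_lV^\nu(h_l)$ as $k\to\infty$. The choice $h_l=0$ gives the last assertion. ∎

### (G) Proof for Example 2

For every proper subset $\nu$ we have $\mathbb P(Z=Z^\nu)=0$, so Theorem 3 applies.

(a) Fix $i$. Let $P$ be a product of $d-1$ linear forms with $P(a_j)=0$ for $j\ne i$ and $P(a_i)\ne0$. Its Wick version is the real polynomial $h(z)=\mathbb E\,P(z+\sqrt{-1}\,Z')$, where $Z'$ has the law of $Z$. Positive powers of a standard complex Gaussian have mean zero, so
$$\mathbb E[h(Z)\mid X_j]=P(a_j)\,\mathrm{He}_{d-1}(X_j),$$
where $\mathrm{He}_{d-1}$ is the Hermite polynomial. Thus $V^{\{j\}}(h)>0$ exactly when $j=i$, and the cone of Theorem 3 is the whole orthant.

(b) Choose linear coordinates in which $Z$ is standard normal and $\operatorname{Cov}(Z,Z^\nu)$ is diagonal, with entries $r=r_1\ge\dots\ge r_n\ge0$. If $\hat A_\alpha$ are the orthonormal Hermite coefficients of $\mathbf 1_A$, then
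$$V^\nu(A)=\sum_{\alpha\ne0}\hat A_\alpha^2\prod_jr_j^{\alpha_j}\le\sum_{\alpha\ne0}\hat A_\alpha^2\,r^{|\alpha|},$$
with equality for $A=\{z_1\le t\}$. The right side is the covariance of $\mathbf 1_A$ at two standard normal vectors whose cross-covariance is $r$ times the identity. Borell's theorem [17] states that half-spaces maximize this covariance among sets of given Gaussian measure.

For $A=\{z_1\le t\}$, differentiating in the correlation gives
$$V^\nu(A)=\frac1{2\pi}\int_0^r\frac{e^{-t^2/(1+s)}}{\sqrt{1-s^2}}\,ds,$$
and $V(A)$ is the same integral over $[0,1]$. The factor $e^{-t^2/(1+s)}$ is nondecreasing in $s$. So the ratio $V^\nu(A)/V(A)$ is largest at $t=0$, where it equals $\frac2\pi\arcsin r$.

Together with the last assertion of Theorem 3, this shows that the $\nu$-th coordinate of $\mathcal K$ ranges over $[0,\frac2\pi\arcsin r]$. A linear projection maps $\operatorname{ri}\mathcal K$ onto the relative interior of the image, so Theorem 1 completes the proof. ∎
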